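# Minimizing the Maximum Outdegree of Simple Graphs with Edge Weights 1 and k: Additive Threshold k/4 and Ratio between 11/9 and 5/4 as k → ∞

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to orient a simple graph with edge weights in $\{1,k\}$ so that the largest weighted outdegree is as small as possible. Asahiro, Jansson, Miyano, Ono and Zenmyo gave a $(2-2/(k+1))$-approximation for $k\ge3$, proved that ratios below $1+1/k$ are NP-hard to achieve, and asked about the gap. Later work lowered the upper bound to $1+\lfloor k/2\rfloor/k$, so the known bounds tend to $1$ and $3/2$ as $k$ grows. We improve both for all sufficiently large $k$. (1) A deterministic polynomial-time algorithm finds an orientation of value at most $OPT+k/4+O(\sqrt{k\log k})$, and so has ratio $5/4+O(\sqrt{(\log k)/k})$. (2) The coefficient $1/4$ is optimal: for every $\varepsilon>0$ and every sufficiently large fixed $k$, additive error $(1/4-\varepsilon)k$ is NP-hard to achieve. (3) For every $\varepsilon>0$ and every sufficiently large fixed $k$, ratio $11/9-\varepsilon$ is NP-hard to achieve.

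**Keywords** Graph orientation · Graph balancing · Approximation algorithm · Inapproximability · Discrepancy · Scheduling

## 1 Introduction

Consider a simple undirected graph $G=(V,E,w)$ with positive integer edge weights, $n$ vertices and $m$ edges. An *orientation* directs every edge, and we say that the tail of an edge *takes* it. The *weighted outdegree* of a vertex is the total weight that it takes. The *value* of an orientation is its largest weighted outdegree. Following Asahiro et al. [2], we classify instances by their set $S$ of weights.

> **Problem:** $S$-Minimum Maximum Outdegree ($S$-MMO)
> **Input:** A simple graph $G$ whose edge weights lie in $S$.
> **Output:** An orientation of $G$ of least value.

The least value is denoted by $OPT(G)$, or just $OPT$. This paper concerns $S=\{1,k\}$ for an integer $k\ge2$.

### 1.1 Motivation

MMO, also called graph balancing, is one of the simplest cases of makespan minimization on unrelated machines whose approximability is not understood. The weight set $\{1,k\}$ isolates a basic difficulty of such problems: large indivisible jobs compete for capacity with a load that can be divided almost freely. For $k=2$ the best possible ratio is $3/2$ unless P = NP [2]. That hardness proof, however, rests on a single unit of weight. It leaves open even whether the problem has ratio $1+o(1)$ as $k\to\infty$.

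### 1.2 Previous Results and Summary of New Results

Asahiro et al. [2] obtained ratio $2-1/k$ for $\{1,\dots,k\}$-MMO, and their analysis also bounds the additive error by $k-1$. For $\{1,k\}$-MMO they obtained ratio $2-2/(k+1)$ when $k\ge3$, and they showed that distinguishing $OPT\le k$ from $OPT\ge k+1$ is NP-hard. The gap between $1+1/k$ and $2-2/(k+1)$ is their first open problem.

For arbitrary weights, Ebenlendr, Krčál and Sgall [7] gave a $7/4$-approximation, and Jansen and Rohwedder [13] proved that the configuration LP has integrality gap below $7/4$. For weights $\{1,k\}$, Kolliopoulos and Moysoglou [14] achieved ratio $3/2$. That ratio was extended to any two weights in [5,12,17]. The best bound for $\{1,k\}$-MMO known to us is the ratio $1+\lfloor k/2\rfloor/k$ of Huang and Ott [12]. These algorithms also allow parallel edges.

We know of no improvement of the lower bound $1+1/k$. Chakrabarty, Khanna and Li [4] proved hardness below $7/6$ for one large and one arbitrarily small job size, but in their problem a job may be eligible for many machines.

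Our results for $\{1,k\}$-MMO are as follows.

- A deterministic polynomial-time algorithm achieves value $OPT+k/4+O(\sqrt{k\log k})$, and hence ratio $5/4+O(\sqrt{(\log k)/k})$ [Theorem 1 and Corollary 1 in Section 3.4]. The hidden constants are absolute, and $k$ may be part of the input.
- For every $\varepsilon>0$ and every sufficiently large fixed $k$, no polynomial-time algorithm achieves value $OPT+(1/4-\varepsilon)k$, unless P = NP [Theorem 2 and Corollary 2 in Section 5.1].
- For every $\varepsilon>0$ and every sufficiently large fixed $k$, no polynomial-time algorithm achieves ratio $11/9-\varepsilon$, unless P = NP [Theorem 3 in Section 5.2].

The table gives the limits of the bounds as $k\to\infty$.

| | Previous lower | New lower | New upper | Previous upper |
|---|---|---|---|---|
| Ratio | $1$ | $11/9\approx1.222$ | $5/4$ | $3/2$ |
| Additive error divided by $k$ | $0$ | $1/4$ | $1/4$ | $1$ |

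We claim no improvement for small $k$ or for arbitrary weights, and the algorithm needs the assumption that $G$ is simple.

Several ingredients come from earlier work. Chakrabarty, Khanna and Li [4] round a relaxation that couples small jobs to large ones by means of the Lovász Local Lemma. Rounding one binary digit at a time is a standard method in discrepancy theory [16]. Section 4 adapts an argument of Harvey [10]. Section 5.1 uses an elementary case of Fourier decoding of long codes [11], and the promise problem in Section 5.2 is modeled on the work of Austrin, Guruswami and Håstad [3].

## 2 Preliminaries

Edges of weight $k$ are *heavy* and edges of weight $1$ are *light*. We write $\|x\|$ for the sum of the absolute values of the entries of a vector. Inequalities, minima and maxima of vectors are coordinatewise.

We use three known facts. The first is a standard consequence of the max-flow min-cut theorem and flow integrality.

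**Proposition 1.** *Let a graph have nonnegative edge weights and vertex capacities. The edge weights can be divided between their endpoints within the capacities if and only if every vertex set has total capacity at least the weight of the edges inside it. For integral data satisfying this condition, an integral division can be found in polynomial time.* □

In particular, instances without heavy edges can be solved exactly. We therefore assume that a heavy edge exists, so $OPT\ge k$.

**Proposition 2** (Chandrasekaran, Goyal and Haeupler [6]). *Consider finitely many events, each determined by a subset of a finite family of independent uniform signs. Let $\Gamma(\mathcal E)$ be the set of other events that share a sign with $\mathcal E$. Suppose that we are given numbers $x(\mathcal E)\in(0,1/2]$ with*
$$\Pr[\mathcal E]\le\Big(x(\mathcal E)\prod_{\mathcal F\in\Gamma(\mathcal E)}(1-x(\mathcal F))\Big)^{3/2}$$
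*for every event $\mathcal E$. Suppose also that the probability of each event, conditioned on any partial assignment, is computable in polynomial time. Then an assignment avoiding all the events can be found in deterministic polynomial time.* □

A *Label Cover* instance consists of a simple bipartite graph $(U_1,U_2,F)$, label sets $\Sigma_1,\Sigma_2$ for its two sides, and a map $\varphi_{uv}:\Sigma_1\to\Sigma_2$ for each edge $uv\in F$, where $u\in U_1$. A labeling $\lambda$ *satisfies* $uv$ if $\varphi_{uv}(\lambda(u))=\lambda(v)$.

**Proposition 3** ([1,8,18]). *For every $\gamma>0$ there are constants $d_1,d_2$ and finite sets $\Sigma_1,\Sigma_2$, with $|\Sigma_1|\ge4$, for which the following is NP-hard. Given an instance in which all vertices of $U_i$ have degree $d_i$ ($i=1,2$), distinguish the case that some labeling satisfies every edge from the case that every labeling satisfies at most a $\gamma$ fraction of the edges.* □

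We next define the quantity that guides the algorithm. A *fractional orientation* $\xi$ gives each heavy edge $e=\{u,v\}$ nonnegative shares with $\xi_{e,u}+\xi_{e,v}=1$. Put $b_v=\sum_e\xi_{e,v}$ and $p_v=b_v-\lfloor b_v\rfloor$. Each vertex has one or two *states*, and a state $i$ has a *height* $h_i$ and a *mass* $\pi_i$.

- If $p_v=0$, then $v$ has one state, of height $b_v$ and mass $1$.
- Otherwise $v$ is *split*. It has a state $v^-$ of height $\lfloor b_v\rfloor$ and mass $1-p_v$, and a state $v^+$ of height $\lceil b_v\rceil$ and mass $p_v$.

Write $i\sim j$ if the vertices of the states $i$ and $j$ are joined by a light edge. A *plan* for $\xi$ consists of numbers $z_{ij}\ge0$ for all $i\sim j$, with $z_{ij}+z_{ji}=1$. Thus a plan says how to divide each light edge once the states of both endpoints are known. The *load* of a state is
$$L_i=kh_i+\sum_{j\sim i}z_{ij}\pi_j .$$
Let $\operatorname{val}(\xi)$ be the minimum of $\max_iL_i$ over all plans. It can be computed by linear programming.

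If $\xi$ is integral, a plan is simply a division of the light edges. Proposition 1 then extends $\xi$ to an orientation of $G$ of value at most $\lceil\operatorname{val}(\xi)\rceil$.

## 3 Approximation Algorithm

Algorithm STATE-ROUNDING is shown in Fig. 1. Its first step loses $k/4$, and all the other steps together lose $O(\sqrt{k\log k})$.

> **Algorithm STATE-ROUNDING**
> 1. Find $\xi$ with $\operatorname{val}(\xi)\le OPT+k/4$ (Lemma 2).
> 2. Let $J=\lceil\log_2n\rceil$. Replace $\xi$ by a fractional orientation whose shares are multiples of $2^{-J}$ and in which each $2^Jb_v$ is rounded to its floor or ceiling.
> 3. For $t=J,J-1,\dots,1$, make the shares multiples of $2^{1-t}$ (Lemma 5).
> 4. Orient the light edges by Proposition 1 and return the orientation.

**Fig. 1** Algorithm STATE-ROUNDING.

### 3.1 Finding a Fractional Orientation

The constant $1/4$ comes from the following inequality.

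**Lemma 1.** *Let $a,a'\in[0,1]$ and $s,d,s',d'\ge0$ satisfy $s+d\le1$, $s'+d'\le1$ and*
$$s+(1-a)d+s'+(1-a')d'\ge1.$$
*Then $aa'\le a(s+d/4)+a'(s'+d'/4)$.*

*Proof.* By symmetry assume $a\le a'$. Put $r=1-s-d\ge0$. The hypothesis says that $s'+(1-a')d'\ge r+ad$. Since $a'(1-a')\le1/4$,
$$s'+d'/4\ge a'\big(s'+(1-a')d'\big)\ge a'(r+ad).$$
The right-hand side of the claim is therefore at least
$$as+ad\,(1/4+a'^2)+a'^2r\ \ge\ aa's+aa'd+aa'r=aa'.\qquad\square$$

**Lemma 2.** *A fractional orientation $\xi$ with $\operatorname{val}(\xi)\le OPT+k/4$ can be found in polynomial time.*

*Proof.* For an integer $T\ge0$, let $h$ range over $0,\dots,\min\{m,\lfloor T/k\rfloor\}$. The program $LP(T)$ asks for a fractional orientation $\xi$ and nonnegative numbers $y_{v,h}$ and $x_{e,v,h}$, where $e$ is a light edge at $v$, such that
$$
\begin{aligned}
&\sum_h y_{v,h}=1,\qquad \sum_h h\,y_{v,h}=b_v &&\text{for all }v,\\
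&x_{e,v,h}\le y_{v,h} &&\text{for all }e,v,h,\\
&\sum_e x_{e,v,h}\le(T-kh)\,y_{v,h} &&\text{for all }v,h,\\
&\sum_h(x_{e,u,h}+x_{e,v,h})=1 &&\text{for all light }e=\{u,v\}.
\end{aligned}
$$
An orientation of value at most $T$ gives a solution: $y_{v,h}$ indicates that $v$ takes exactly $h$ heavy edges, and $x_{e,v,h}$ indicates that it does so and also takes $e$. Binary search finds the least feasible integer $T$, and $T\le OPT$. For this $T$, compute a solution minimizing $\sum_{v,h}h^2y_{v,h}$.

*Each vertex uses at most two consecutive heights.* Fix $v$. When $y_{v,h}>0$, the vector $X^h=(x_{e,v,h}/y_{v,h})_e$ has entries in $[0,1]$ and satisfies $\|X^h\|\le T-kh$. Suppose that $y_{v,h},y_{v,h'}>0$ with $h'\ge h+2$, and put $\alpha=1/(h'-h)$. Remove the same small mass from $h$ and from $h'$. Place that mass at each of $h+1$ and $h'-1$, with the respective vectors
$$(1-\alpha)X^h+\alpha X^{h'}\qquad\text{and}\qquad\alpha X^h+(1-\alpha)X^{h'}.$$
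This preserves all constraints and lowers the objective, a contradiction.

Hence the positive $y_{v,h}$ are exactly the masses of the states of $v$. Write $X^i$ for the vector of state $i$, and put $x_v=\sum_i\pi_iX^i$, summed over the states of $v$. Then $x_u(e)+x_v(e)=1$ for each light edge $e=\{u,v\}$.

*We may assume $X^{v^+}\le x_v\le X^{v^-}$ at each split vertex.* Let $c=T-kh_{v^+}$. If $\|x_v\|\le c$, replace both vectors by $x_v$. Otherwise choose $Y^+$ with $\|Y^+\|=c$ on the segment from $\min\{X^{v^+},x_v\}$ to $x_v$, and put
$$Y^-=(x_v-p_vY^+)/(1-p_v).$$
Then $x_v\le Y^-\le\max\{X^{v^-},x_v\}\le1$. Also $\|Y^-\|\le c+k$, because $\|x_v\|\le p_vc+(1-p_v)(c+k)$. So $Y^+$ and $Y^-$ can replace the two vectors without changing $x_v$.

*A good plan exists.* Form the graph on the states in which a pair $i\sim j$ has weight $\pi_i\pi_j$, and state $i$ has capacity $\pi_i(T-kh_i+k/4)$. We verify the condition of Proposition 1. Let $I$ be a set of states, and let $a_v$ be the total mass of the states of $v$ in $I$. Define vectors $s_v,d_v$ as follows.

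- If $I$ contains all or none of the states of $v$, put $s_v=x_v$ and $d_v=0$.
- If it contains only $v^-$, put $s_v=X^{v^-}$ and $d_v=0$.
- If it contains only $v^+$, put $s_v=X^{v^+}$ and $d_v=X^{v^-}-X^{v^+}$.

In each case $s_v,d_v\ge0$, $s_v+d_v\le1$ and $s_v+(1-a_v)d_v\ge x_v$. Moreover, $a_v\|s_v+d_v/4\|$ is at most the total capacity of the states of $v$ in $I$. This is immediate in the first two cases. In the third it follows from
$$\tfrac34\|X^{v^+}\|+\tfrac14\|X^{v^-}\|\le T-kh_{v^+}+k/4.$$
By Lemma 1, applied to each light edge, the weight inside $I$ is
$$\sum_{\{u,v\}\text{ light}}a_ua_v\le\sum_va_v\|s_v+d_v/4\|,$$
which is at most the capacity of $I$.

So the weights can be divided within the capacities. Write $z_{ij}\pi_i\pi_j$ for the part of the pair $\{i,j\}$ given to $i$. Then $z$ is a plan with $L_i\le T+k/4$ for all $i$. □

### 3.2 Monotone Plans

Call a plan *monotone* if every split vertex $u$ satisfies $L_{u^-}\le L_{u^+}$ and $z_{u^-,j}\ge z_{u^+,j}$ for all $j\sim u^+$. This will limit the total effect of one vertex on its neighbors, whatever its degree.

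**Lemma 3.** *For every rational $\xi$, a monotone plan with maximum load $\operatorname{val}(\xi)$ can be found in polynomial time.*

*Proof.* Monotonicity is a system of linear inequalities, so it suffices to prove existence. Put $\tau=\operatorname{val}(\xi)$. Among the plans with all $L_i\le\tau$, minimize
$$\tfrac12\sum_{\{i,j\}:\,i\sim j}\pi_i\pi_j(z_{ij}^2+z_{ji}^2).$$
This is a convex program with linear constraints, so Lagrange multipliers exist. Write the multiplier of $L_i\le\tau$ as $\pi_i\theta_i\ge0$. Then $\theta_i>0$ implies $L_i=\tau$. Minimizing the Lagrangian separately for each pair shows that $z_{ij}$ is the point of $[0,1]$ nearest to $(1+\theta_j-\theta_i)/2$.

Suppose that $\theta_{u^-}>\theta_{u^+}$. Then $L_{u^-}=\tau$ and $z_{u^+,j}\ge z_{u^-,j}$ for all $j$, so $L_{u^+}\ge\tau+k$, which is impossible. Thus $\theta_{u^-}\le\theta_{u^+}$, and $z_{u^-,j}\ge z_{u^+,j}$ follows.

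If $\theta_{u^-}=\theta_{u^+}$, then $L_{u^+}=L_{u^-}+k$. Otherwise $\theta_{u^+}>0$, and $L_{u^+}=\tau\ge L_{u^-}$. □

### 3.3 Removing One Binary Digit

We need the following lemma, which is proved in Section 4.

**Lemma 4.** *Let $R\ge2$ be an integer, let $\rho=\lceil\log_2R\rceil$, and let $\eta\in[1/R,1]$ be rational. Let $A$ be a rational matrix with entries in $[-1,1]$, each of whose columns has $\ell_1$-norm at most $R$. In deterministic polynomial time one can find a vector $\sigma$ of signs such that every row $A_r$ satisfies*
$$|A_r\sigma|\le\eta\|A_r\|+169\rho/\eta.$$

**Lemma 5.** *Suppose that the shares of $\xi$ are multiples of $2^{-t}$, where $t\ge1$. In polynomial time one can find $\xi'$ whose shares are multiples of $2^{1-t}$ and which satisfies*
$$\operatorname{val}(\xi')\le\operatorname{val}(\xi)+O\Big(\sqrt{k(t+\log k)/2^t}\Big).$$

*Proof.* Consider the subgraph of heavy edges whose shares are odd multiples of $2^{-t}$, and let $V_o$ be its set of odd-degree vertices. Every $u\in V_o$ is split, with $2^{-t}\le p_u\le1-2^{-t}$. Decompose the subgraph into closed trails and open trails so that the ends of the open trails partition $V_o$ into pairs.

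Given a direction for each trail, move a share of $2^{-t}$ from the earlier endpoint of each of its edges to the later one. The result $\xi'$ has shares that are multiples of $2^{1-t}$. At the two ends of an open trail, $p_u$ changes by $2^{-t}$ with opposite signs. All other $b_v$ stay fixed.

In the analysis we retain the old states and give them their new masses $\pi'$, allowing mass zero. Deleting the states of mass zero from a plan gives a plan for $\xi'$.

*Choice of directions.* Take the plan of Lemma 3. For $u\in V_o$ and $i\sim u^+$ put
$$W_{iu}=z_{i,u^+}-z_{i,u^-}=z_{u^-,i}-z_{u^+,i}\in[0,1],$$
and put $W_{iu}=0$ for all other states $i$. Consider the following affine functions of $(p_u)_{u\in V_o}$:
$$\mu_i=\sum_{u\in V_o}W_{iu}p_u\quad(i\text{ a state}),\qquad D_u=\sum_i\pi_iW_{iu}\quad(u\in V_o).$$
Unprimed symbols denote their current values, and primed symbols their values after the move.

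By monotonicity, $D_u=k+L_{u^-}-L_{u^+}\le k$. Every current mass is at least $2^{-t}$, so
$$\sum_iW_{iu}\le2^tk,\qquad\sum_{u\in V_o}W_{iu}\le2^t\mu_i.\tag{1}$$
For $u,v\in V_o$, the coefficient of $p_v$ in $D_u$ is $g_{uv}=W_{v^+,u}-W_{v^-,u}$. It is zero unless $\{u,v\}$ is a light edge, in which case
$$g_{uv}=z_{v^+,u^+}-z_{v^+,u^-}-z_{v^-,u^+}+z_{v^-,u^-}=-g_{vu}.$$
By (1), each row of $(g_{uv})$ has norm at most $2^tk$. By antisymmetry, so does each column.

Let $M$ be the coefficient matrix of all the functions $\mu_i$ and $D_u$, with a column $M^u$ for each $u\in V_o$. Its entries lie in $[-1,1]$, and its columns have norm at most $R=2^{t+1}k$. Let $A$ have a column $(M^u-M^v)/2$ for each open trail with ends $u,v$. Then $A$ satisfies the same two bounds, and each row of $A$ has at most half the norm of the corresponding row of $M$.

Put $\rho=\lceil\log_2R\rceil$, and let $\eta$ be the largest integer power of two not exceeding $\sqrt{\rho/R}$. Then $1/R\le\eta\le1$. Direct the open trails according to the signs $\sigma$ from Lemma 4, and direct the closed trails arbitrarily. The function in row $r$ changes by $2^{1-t}A_r\sigma$. With $\beta=338\cdot2^{-t}\rho/\eta$, the row bounds above give
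$$\mu_i'\le(1+\eta)\mu_i+\beta,\qquad D_u'\le(1+\eta)k+\beta.\tag{2}$$

*Repair of the plan.* The error $\eta\mu_i$ is not bounded in terms of $k$, so we pass it back to the neighbors that cause it. Simultaneously for all $u\in V_o$ and $i\sim u^+$, move $\eta W_{iu}$ from $z_{i,u^+}$ to $z_{u^+,i}$. Since $W_{iu}\le z_{i,u^+}$, all entries remain nonnegative.

The change of masses adds $\mu_i'-\mu_i$ to $L_i$. The repair subtracts $\eta\mu_i'$, and it adds $\eta D_u'$ if $i=u^+$ for some $u\in V_o$. By (2),
$$(1-\eta)\mu_i'-\mu_i\le\beta,\qquad\eta D_u'\le2\eta k+\beta.$$
Hence no load grows by more than $2\eta k+2\beta=O(k\sqrt{\rho/R})$, which is the claimed bound. □

### 3.4 Performance of the Algorithm

**Theorem 1.** *For every $k\ge2$ and every instance of $\{1,k\}$-MMO, Algorithm STATE-ROUNDING returns an orientation of value at most $OPT+k/4+O(\sqrt{k\log k})$. It is deterministic and runs in time polynomial in $n$ and $\log k$.*

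*Proof.* We begin with the running time. Step 1 is polynomial by Lemma 2. Step 2 is a flow problem with integral bounds: each heavy edge sends $2^J$ units to its endpoints, and $v$ receives between $\lfloor2^Jb_v\rfloor$ and $\lceil2^Jb_v\rceil$ units. It has the fractional solution $2^J\xi$, so an integral solution can be found. Step 3 has $J$ rounds. Each round computes its plan afresh from shares with at most $J$ binary digits, so all numbers have polynomial length. Step 4 is another flow problem.

We now bound the value. In Step 2 each $b_v$ stays between its original floor and ceiling, and it moves by at most $2^{-J}\le1/n$. If we keep the plan, each load therefore changes by at most $1$. Step 3 adds at most
$$\sum_{t\ge1}O\Big(\sqrt{k(t+\log k)/2^t}\Big)=O(\sqrt{k\log k})$$
to $\operatorname{val}(\xi)$. Step 4 adds less than $1$. Together with Lemma 2, this proves the bound. □

Since $OPT\ge k$, we obtain the following.

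**Corollary 1.** *$\{1,k\}$-MMO can be approximated within $5/4+O(\sqrt{(\log k)/k})$ in deterministic polynomial time.* □

**Remark.** Guo, Fang and Lu [9] find signs of constant discrepancy for columns of Euclidean norm at most $1$, in polynomial time on a unit-cost real RAM. By (1), the columns of $(W_{iu})$ have Euclidean norm at most $\sqrt{2^tk}$. Applying their algorithm to the differences of paired columns changes each load by $O(\sqrt{k/2^t})$, with no repair. In that model the error term of Theorem 1 becomes $O(\sqrt k)$.

## 4 Polynomial-Time Computation of the Signs

We follow Harvey's method [10] of grouping the entries of a row by magnitude. The parameters are chosen to allow rows of any norm and to leave the slack required by Proposition 2.

*Proof of Lemma 4.* Increasing $R$ if necessary, assume $R=2^\rho$. Let $N$ be the number of columns. Round every entry toward zero to a multiple of $1/N$. This increases no norm and changes each $A_r\sigma$ by at most $1$.

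For a row $r$ and an integer $s\ge0$, let $B_{r,s}$ be the set of columns $c$ with $2^{-s-1}<|A_{rc}|\le2^{-s}$. Put $\lambda_s=42(\rho+s)$. If $B_{r,s}$ has size $\nu>0$, let $\mathcal E_{r,s}$ be the event
$$\Big|\sum_{c\in B_{r,s}}A_{rc}\sigma_c\Big|>2^{-s}\Big(\frac{\eta\nu}2+\frac{\lambda_s}\eta\Big),$$
and put $x(\mathcal E_{r,s})=(R2^s)^{-10}$. For independent uniform signs, Hoeffding's inequality gives
$$\Pr[\mathcal E_{r,s}]\le2e^{-\eta^2\nu/8-\lambda_s/2}\le x(\mathcal E_{r,s})^2e^{-\eta^2\nu/8}.\tag{3}$$

For each $s$, a column belongs to at most $R2^{s+1}$ of the sets $B_{r,s}$. The events involving one column thus have total $x$-value at most
$$\sum_{s\ge0}2(R2^s)^{-9}\le4R^{-9}\le\eta^2/32.$$
Since $1-x\ge e^{-2x}$ on $[0,1/2]$, it follows that
$$\prod_{\mathcal F\in\Gamma(\mathcal E_{r,s})}(1-x(\mathcal F))\ge e^{-\eta^2\nu/16}.$$
With (3), this gives the inequality of Proposition 2 with exponent $2$, and hence with exponent $3/2$. The conditional probabilities can be computed by dynamic programming, because all partial sums are multiples of $1/N$ in $[-N,N]$.

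We can therefore find signs that avoid all the events. For these signs, a row of the original matrix satisfies
$$|A_r\sigma|\le1+\eta\|A_r\|+\frac{42}\eta\sum_{s\ge0}2^{-s}(\rho+s)\le\eta\|A_r\|+\frac{169\rho}\eta.\qquad\square$$

## 5 Inapproximability Results

In both reductions we first fix $\varepsilon\in(0,1/9)$ and then fix an integer $k$ that is sufficiently large in terms of $\varepsilon$. As $k$ is a constant, the results also exclude pseudo-polynomial algorithms.

### 5.1 Additive Error

Take an instance $\Phi$ from Proposition 3 with $\gamma=\varepsilon^2$. Put $r=d_12^{|\Sigma_2|}$ and $r_0=\max\{r,d_2\}$.

A *variable* is a triple $x=(v,Q,a)$ with $v\in U_2$, $Q\subseteq\Sigma_2$ and $a\in\{1,\dots,\lfloor k/r\rfloor\}$. A *selector* is a pair $y=(u,c)$ with $u\in U_1$ and $c\in\{1,\dots,\lfloor k/d_2\rfloor\}$. They are *incident* if $uv\in F$. Each variable and each selector lies in between $k-r_0$ and $k$ incident pairs.

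The simple graph $G_\Phi$ has the following parts.

(a) The *special gadget* is a complete graph of heavy edges on five vertices, one of which is called $g$.

(b) The *variable gadget* of $x$ has two new vertices $x^0,x^1$, which form a triangle of heavy edges with $g$.

(c) The *selector gadget* of $y$ is a cycle of heavy edges on new vertices $y^\alpha$, $\alpha\in\Sigma_1$, together with one heavy chord.

(d) For each incident pair $y=(u,c)$, $x=(v,Q,a)$ and each $\alpha\in\Sigma_1$, a light edge joins $y^\alpha$ to $x^1$ if $\varphi_{uv}(\alpha)\in Q$, and to $x^0$ otherwise.

**Lemma 6.** *The graph $G_\Phi$ has the following properties.*

*(i) If some labeling satisfies all edges of $\Phi$, then $OPT(G_\Phi)\le2k$.*

*(ii) If every labeling satisfies at most an $\varepsilon^2$ fraction, then $OPT(G_\Phi)>(9/4-\varepsilon)k$.*

*Proof.* (i) Let $\lambda$ satisfy all edges. Orient the special gadget so that each of its vertices takes two edges. For $x=(v,Q,a)$, put $\beta(x)=1$ if $\lambda(v)\in Q$ and $\beta(x)=0$ otherwise. Both $x^0$ and $x^1$ take their edges to $g$, and $x^{1-\beta(x)}$ takes the edge between them.

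For $y=(u,c)$, orient the cycle cyclically and the chord arbitrarily. Then reverse the directed path along the cycle from the tail of the chord to $y^{\lambda(u)}$. Now $y^{\lambda(u)}$ takes two heavy edges and every other $y^\alpha$ takes one.

Each $y^\alpha$ with $\alpha\ne\lambda(u)$ takes its at most $k$ light edges. The light edges at the vertices $y^{\lambda(u)}$ lead to vertices $x^{\beta(x)}$, which take them. Each $x^{\beta(x)}$ thus takes one heavy edge and at most $k$ light edges. The value is at most $2k$.

(ii) It suffices to consider orientations of value less than $3k$. In such an orientation each vertex of the special gadget takes exactly two of its ten edges, so $g$ takes no other heavy edge. Hence one of $x^0,x^1$ takes two heavy edges. Mark it, and define $\beta(x)$ so that the marked vertex is $x^{1-\beta(x)}$. A selector gadget has more edges than vertices, so we can also mark one vertex $y^{\alpha(y)}$ that takes two heavy edges.

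An incident pair $y=(u,c)$, $x=(v,Q,a)$ yields a light edge between marked vertices exactly when $\beta(x)$ differs from the indicator of $\varphi_{uv}(\alpha(y))\in Q$. Call such a pair a *conflict*.

Fix the indices $a$ and $c$, and put $\alpha_u=\alpha((u,c))$ and $f_v(Q)=(-1)^{\beta((v,Q,a))}$. For $\tau\in\Sigma_2$, let $\chi_\tau(Q)$ be $-1$ if $\tau\in Q$ and $1$ otherwise. Put $\hat f_v(\tau)=\mathbb E_Q[f_v(Q)\chi_\tau(Q)]$, where $Q$ is uniform.

The $\chi_\tau$ are orthonormal, so $\sum_\tau\hat f_v(\tau)^2\le1$. We can thus label each $u$ by $\alpha_u$ and each $v$ at random, choosing $\tau$ with probability at least $\hat f_v(\tau)^2$. The assumption on $\Phi$ gives
$$\mathbb E_{uv\in F}\big[\hat f_v(\varphi_{uv}(\alpha_u))^2\big]\le\varepsilon^2 .$$
By the Cauchy–Schwarz inequality, the fraction of conflicts among the incident pairs with indices $a,c$ is
$$\tfrac12\Big(1-\mathbb E_{uv\in F}\big[\hat f_v(\varphi_{uv}(\alpha_u))\big]\Big)\ge\tfrac12(1-\varepsilon).$$

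This holds for all $a$ and $c$. If there are $P$ incident pairs in total, then at least $(1-\varepsilon)P/2$ light edges join marked vertices, while at most $2P/(k-r_0)$ vertices are marked. Some marked vertex therefore has weighted outdegree at least $2k+(1-\varepsilon)(k-r_0)/4$. For large $k$ this exceeds $(9/4-\varepsilon)k$. □

**Theorem 2.** *For every $\varepsilon\in(0,1/9)$ and every sufficiently large fixed $k$, it is NP-hard to distinguish instances of $\{1,k\}$-MMO with $OPT\le2k$ from those with $OPT>(9/4-\varepsilon)k$.* □

Combining this with Theorem 1 gives the following.

**Corollary 2.** *Unless P = NP, the least additive error achievable in polynomial time for $\{1,k\}$-MMO is $(1/4+o(1))k$ as $k\to\infty$.* □

### 5.2 Approximation Ratio

Theorem 2 excludes only ratios below $9/8$. For a stronger bound we construct instances whose optimum is close to $k$. We start from a Boolean promise problem.

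**Lemma 7.** *Fix $q\ge2$. Given a list of tuples $(\ell_0;\ell_1,\dots,\ell_q)$ of literals, with repetitions allowed, it is NP-hard to distinguish the following cases.*

*(Yes) There is an assignment under which, in every tuple with $\ell_0$ true, at most one of the positions $1,\dots,q$ holds a true literal.*

*(No) Every assignment makes all $q+1$ literals of some tuple true.*

*Proof.* Apply Proposition 3 with $\gamma=1/q^2$. For each vertex $v\in U_1\cup U_2$ and each subset $Q$ of its label set, introduce a literal $[v,Q]$ whose negation is $[v,Q^c]$. List the following tuples, of which there are constantly many per vertex or edge:

1. $([v,Q_0];[v,Q_1],\dots,[v,Q_q])$, whenever each element of $Q_0$ lies in $Q_i$ for at most one $i\ge1$;
2. $([u,Q];[v,Q'],\dots,[v,Q'])$, whenever $uv\in F$ and $\varphi_{uv}(Q)\cap Q'=\emptyset$.

If a labeling $\lambda$ satisfies all edges, make $[v,Q]$ true exactly when $\lambda(v)\in Q$. This shows that we are in case (Yes).

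Conversely, suppose that (No) fails, so that under some assignment no tuple is entirely true. For each $v$, choose an inclusion-minimal $Q_v$ with $[v,Q_v]$ true. The tuple of type 1 in which all sets are empty shows that $Q_v\neq\emptyset$.

If $Q_v$ contained distinct labels $\tau_1,\dots,\tau_q$, then by minimality all the literals $[v,Q_v^c\cup\{\tau_i\}]$ would be true. With $[v,Q_v]$ in position $0$, they would form an entirely true tuple of type 1. Hence $|Q_v|<q$.

The tuples of type 2 force $\varphi_{uv}(Q_u)\cap Q_v\neq\emptyset$ on every edge. Independent uniform labels from the sets $Q_v$ therefore satisfy each edge with probability more than $1/q^2$. So (No) holds whenever every labeling satisfies at most a $\gamma$ fraction. □

Put $q=\lceil4/\varepsilon\rceil$. Let $A,B$ be disjoint vertex sets with
$$k\le|A|\le|B|\le2qk,\qquad|B|\le(1+\varepsilon/2)|A|.$$
A *link* from $A$ to $B$ is a simple bipartite graph of light edges between them with these properties.

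- (L1) Every degree is at most $(1+\varepsilon)k$.
- (L2) Any $A'\subseteq A$ and $B'\subseteq B$ are joined by at least $k|A'||B'|/|A|-\varepsilon k|B|/6$ edges.
- (L3) If $|A|=|B|=2qk$, then $B$ comes with a partition into $q$ sets of size $2k$, and each vertex of $A$ has at most $\varepsilon k$ neighbors in each of these sets.

Links exist for large $k$. To see this, include each possible edge independently with probability $k/|A|$. The expected counts in (L1) and (L3) are at most $(1+\varepsilon/2)k$ and $\varepsilon k/4$, respectively. By Hoeffding's inequality, each of these $O(k)$ conditions fails with probability $e^{-\Omega(k)}$, and each of the $2^{O(k)}$ conditions in (L2) fails with probability $e^{-\Omega(k^2)}$. The constants depend only on $\varepsilon$, so a union bound applies. Since $k$ is fixed, links can be found by exhaustive search.

Given a list $\Psi$ as in Lemma 7, we build a graph $G_\Psi$ from three kinds of gadgets.

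(a) An *amplifier* is attached to an existing set $A_0$ of $k$ vertices, its *input*. For $i=1,\dots,q$ it has new sets $B_i$ and $A_i$, each of size $k+\lfloor ik/q\rfloor$. There is a link from $A_{i-1}$ to $B_i$, and a perfect matching of heavy edges between $B_i$ and $A_i$. These sizes are admissible when $k\ge4/\varepsilon$. The *output* $A_q$ has size $2k$.

(b) A *variable gadget* starts with two *root sets* of size $k$, one for each literal, joined by a perfect matching of heavy edges. Each root set is the input of the first amplifier in a binary tree of amplifiers. The output of an internal amplifier is cut into two halves, which are the inputs of its two children. The outputs at the leaves are the *terminals* of the literal. Each tree is made large enough that no terminal is used twice in (c).

(c) The *tuple gadget* of $(\ell_0;\ell_1,\dots,\ell_q)$ is a link from $A$ to $B$. Here $A$ is the union of $q$ terminals of $\ell_0$, and $B$ is partitioned into $q$ terminals, one of each of $\ell_1,\dots,\ell_q$.

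The graph is simple and has polynomial size. Every vertex lies on exactly one heavy edge and in at most one link. Call a vertex *loaded* if it takes its heavy edge.

**Lemma 8.** *Consider an orientation of $G_\Psi$ of value at most $(11/9-\varepsilon)k$ and a link from $A$ to $B$. Let $a$ and $b$ be the fractions of loaded vertices in $A$ and $B$. If $a\ge1/3$, then*
$$1-b\ge\min\{a,2/3\}+\varepsilon/6.$$

*Proof.* A loaded vertex takes at most $(2/9-\varepsilon)k$ light edges. Counting the edges between loaded vertices by (L2), and using $|A|\le|B|$, gives
$$ab-\varepsilon/6\le(2/9-\varepsilon)(a+b).$$
Put $\psi(a,b)=ab-\frac29(a+b)$. Since $a\ge1/3$, we obtain $\psi(a,b)\le-\varepsilon/6$.

Let $a_0=\min\{a,2/3\}$ and $b_0=1-a_0-\varepsilon/6\ge2/9$. The function $\psi$ is nondecreasing in each argument on $[2/9,1]^2$. Also $a_0(1-a_0)\ge2/9$, because $1/3\le a_0\le2/3$. So $b>b_0$ would imply
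$$\psi(a,b)\ge\psi(a_0,b_0)=a_0(1-a_0)-\tfrac29-\big(a_0-\tfrac29\big)\tfrac\varepsilon6>-\tfrac\varepsilon6,$$
a contradiction. □

**Lemma 9.** *The graph $G_\Psi$ has the following properties.*

*(i) In case (Yes), $OPT(G_\Psi)\le(1+\varepsilon)k$.*

*(ii) In case (No), $OPT(G_\Psi)>(11/9-\varepsilon)k$.*

*Proof.* (i) Take an assignment witnessing (Yes). For a true literal, load its root set and all sets $A_i$ in its tree. For a false literal, load all sets $B_i$ in its tree. This orients every heavy edge. In each link of an amplifier one side is entirely unloaded, and that side takes all edges of the link.

In a tuple gadget with $\ell_0$ false, the unloaded set $A$ takes all edges. If $\ell_0$ is true, at most one terminal in $B$ is loaded. The edges at that terminal are taken by their endpoints in $A$, and all other edges by their endpoints in $B$. By (L1) and (L3), the value is at most $(1+\varepsilon)k$.

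(ii) Suppose that some orientation has value at most $(11/9-\varepsilon)k$. In an amplifier, the loaded fractions of $B_i$ and $A_i$ add up to $1$. By Lemma 8 and $q\varepsilon/6\ge1/3$, an input with loaded fraction at least $1/3$ therefore gives an output with loaded fraction at least $2/3$. Each half of such an output again has loaded fraction at least $1/3$.

For each variable, one of the two root sets has loaded fraction at least $1/2$. Choose such a root set and make its literal true. By induction down the tree, every terminal of a true literal has loaded fraction at least $2/3$. In case (No) some tuple is entirely true, so its link has $a,b\ge2/3$. This contradicts Lemma 8. □

Since $(11/9-\varepsilon)/(1+\varepsilon)\ge11/9-3\varepsilon$, Lemmas 7 and 9 give the following after rescaling $\varepsilon$.

**Theorem 3.** *For every $\varepsilon>0$ and every sufficiently large fixed $k$, no polynomial-time algorithm approximates $\{1,k\}$-MMO within $11/9-\varepsilon$, unless P = NP.* □

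## 6 Concluding Remarks

### 6.1 Relation to Scheduling

View each vertex as a machine and each edge as a job that may run at either endpoint. Then $\{1,k\}$-MMO is a restricted case of the problem of Lenstra, Shmoys and Tardos [15], and also of the problem with one large and one small job size studied in [4]. For job sizes $1$ and $k$ with $k$ large, Theorem 3 raises the hardness constant $7/6$ of [4] to $11/9-\varepsilon$. It does so even when every job has exactly two eligible machines.

Our algorithm also bounds an integrality gap. A solution of the configuration LP with target $T$ gives a solution of $LP(\lfloor T\rfloor)$, by grouping the configurations of each machine according to their number of heavy jobs. The analysis in Section 3 compares the output with the least feasible target of that program. Hence the configuration LP has gap at most $5/4+O(\sqrt{(\log k)/k})$ on simple graphs with weights $\{1,k\}$.

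### 6.2 Open Problems

The additive error is now determined to first order, but the best ratio for large $k$ is only confined to $[11/9-o(1),\,5/4+o(1)]$. The instances of Theorem 2 have optimum at least $2k$, whereas the ratio $5/4$ arises from instances with optimum close to $k$. A better algorithm may exist for the latter. In the lower bound, the constant $2/9=\frac13\cdot\frac23$ comes from cutting the output of an amplifier in half, so a more economical way of copying a literal would improve it.

Our constants are large, and it would be useful to have comparable bounds for small $k$. Finally, Lemma 5 uses the fact that two vertices share at most one light edge. We do not know whether additive error $(1/4+o(1))k$ is achievable when parallel edges are allowed.
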